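# A Converse to the Set-Boundary Principle for a Class of Perturbed Delay Differential Equations, and Its Holomorphic Exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set-boundary method approximates reach sets by propagating only the boundary of the initial set. For delay differential equations (DDEs) it has been justified by making the delay so small that solution maps are locally invertible. We ask whether invertibility is needed. We study $n$-dimensional analytic DDEs that are affine in a Lipschitz perturbation, which includes an additive term and an uncertain damping, both arbitrarily small. Suppose that the system is not a cascade in any linear coordinates, is neither affine nor holomorphic in the state, and runs for more than $2n^2+n+2$ delays. Then the method is valid for all compact initial sets and all closed families of perturbations if and only if the solution map is a local diffeomorphism for a dense set of perturbations. If instead the equation and its initial segment are holomorphic, the method is valid for every delay, even when every solution map has critical points.

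## I. Introduction

The cost and the conservativeness of reachability analysis grow with the size of the initial set. For ordinary differential equations (ODEs) it suffices to propagate the boundary of that set, because flow maps are homeomorphisms [3], [4]. Boundary tracking is also available for differential inclusions [5].

With a delay, different trajectories can meet. Xue et al. [2] recovered the method for DDEs by bounding the delay so that the sensitivity matrices stay strictly diagonally dominant. Xue, Wang, Feng and Zhan [1] improved the bound and admitted time-varying Lipschitz perturbations. From the homeomorphism property they deduced that the boundaries of the maximal and minimal reach sets are reached from the boundary of the initial set. Liang et al. [6] used the weaker open mapping property for the same purpose in neural networks. Kuehn and Kuntz [7] showed that DDEs with large memory can represent Lipschitz maps exactly when the vector field is free to be chosen. These results leave open what happens for a given DDE once invertibility is lost. We know of no earlier necessary condition.

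This note asks: *for which perturbed DDEs does the set-boundary method survive the loss of local invertibility?* A critical point is not in itself an obstruction, as the maps $x\mapsto x^3$ on $\mathbb R$ and $z\mapsto z^2$ on $\mathbb C$ show. For the analytic systems of Assumption 1 below, we prove three things.

1. Unless the system is reducible, affine or holomorphic, validity of the method at a time $T>(2n^2+n+2)\tau$ is equivalent to local invertibility for a dense set of perturbations (Theorem 1). Here $\tau$ is the delay, and validity refers to all compact initial sets and all closed families of perturbations.
2. Affine and holomorphic systems, with initial segments of the same type, need no bound on the delay (Theorem 3).
3. Among irreducible DDEs all of whose terms have uncertain coefficients of either sign, and whose initial segment follows the undelayed equation, only these two classes admit convex over-approximation from the boundary for every delay (Corollary 2).

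The main step is a transversality theorem in which the system is fixed and only the perturbation signal varies (Theorem 2). Its proof borrows three ideas. One is that of inputs which are nonsingular for all initial states at once, due to Sontag [8] and Coron [9]. The second is the use of irregular inputs to separate Lie brackets, a deterministic form of Norris's lemma [10]. The third is the control of flow maps instead of single states, as in the work of Agrachev and Sarychev [11] on ODEs. What is new is the identification of the obstructions for DDEs, whose solution maps need not be diffeomorphisms.

Section II formulates the problem and Section III presents the results. Section IV discusses three examples, and Section V concludes. The longer derivations are in the Appendix.

## II. Preliminaries

We write $\Delta^\circ$, $\partial\Delta$ and $\operatorname{conv}\Delta$ for the interior, boundary and convex hull of a set $\Delta$. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $\mathbb M=\mathbb R^{n\times n}$.

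As in [1], we consider
$$
\begin{aligned}
\dot x(t)&=g(x(t),d(t)), && t\in[0,\tau],\\
\dot x(t)&=f(x(t),x(t-\tau),d(t)), && t\in[\tau,T].
\end{aligned}\tag{1}
$$
Let $\mathcal D\subset\mathbb R^m$ be compact and convex with nonempty interior, and let $L>0$. The set $\widehat{\mathcal D}$ of admissible perturbations consists of the $L$-Lipschitz maps $d:[0,T]\to\mathcal D$. It is compact in the uniform norm. The solution with $x(0)=x_0$ is $\phi(t;x_0,d)$, and $\phi_d=\phi(T;\cdot,d)$ is the solution map. We fix an open set $\mathcal O\subseteq\mathbb R^n$ of initial states whose solutions exist on $[0,T]$ for all $d\in\widehat{\mathcal D}$.

**Assumption 1.** The vector fields have the form
$$f(x,y,d)=f_0(x,y)+\sum_{i=1}^m d_if_i(x,y),\qquad g(x,d)=g_0(x)+\sum_{i=1}^m d_ig_i(x),$$
with $f_i$ real analytic on $\mathbb R^{2n}$ and $g_i$ smooth on $\mathbb R^n$. Moreover, $f_i=g_i=e_i$ for $1\le i\le n$, and $f_{n+1}=g_{n+1}=x$.

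This assumption is in force throughout. The basic case is $m=n+1$, namely
$$\dot x=f_0(x,x(t-\tau))+u(t)+\lambda(t)x,\qquad d=(u,\lambda).\tag{2}$$
Here $f_0$ is any analytic map, and $\mathcal D$ and $L$ may be as small as we like. By the method of steps, $\phi_d$ is smooth, and it depends continuously on $d$ together with its derivatives.

**Definition 1.** For a compact $\mathcal I_0\subset\mathcal O$ and a nonempty closed $\mathcal E\subseteq\widehat{\mathcal D}$, the maximal and minimal reach sets at time $T$ are
$$\Omega_1(\mathcal I_0,\mathcal E)=\bigcup_{d\in\mathcal E}\phi_d(\mathcal I_0),\qquad \Omega_2(\mathcal I_0,\mathcal E)=\bigcap_{d\in\mathcal E}\phi_d(\mathcal I_0).$$
The *boundary principle* holds if, for all such $\mathcal I_0$ and $\mathcal E$,
$$\partial\Omega_j(\mathcal I_0,\mathcal E)\subseteq\Omega_1(\partial\mathcal I_0,\mathcal E),\qquad j=1,2.\tag{3}$$

For $\mathcal E=\widehat{\mathcal D}$, these are the inclusions obtained in [1, Theorem 3]. Other choices of $\mathcal E$ include tubes around a nominal input.

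**Definition 2.** Let $\mathcal A$ and $\mathcal B$ be the linear spans in $\mathbb M$ of all values of $\partial_xf_i$ and of $\partial_yf_i$, respectively, for $0\le i\le m$. We call $f$

- *reducible* if $\mathcal A\cup\mathcal B$ has a common invariant subspace other than $0$ and $\mathbb R^n$;
- *affine* if every $f_i$ is affine in $(x,y)$;
- *holomorphic* if some $J\in\mathbb M$ with $J^2=-I$ commutes with $\mathcal A\cup\mathcal B$.

We call $f$ *non-exceptional* if it is none of these.

Reducibility means that a linear change of coordinates turns the equation into a cascade. Commutation with $J$ is the Cauchy–Riemann condition for a linear identification $\mathbb R^n\cong\mathbb C^{n/2}$.

## III. Validity of the Set-Boundary Method

Our main result is the following converse.

**Theorem 1.** *Let $f$ be non-exceptional and $T>(2n^2+n+2)\tau$. The boundary principle holds if and only if $\phi_d$ is a local diffeomorphism on $\mathcal O$ for a dense set of $d\in\widehat{\mathcal D}$.*

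The dense set can be chosen independently of $f$ and $g$. Call $d\in\widehat{\mathcal D}$ *rough* if it has the following two properties.

- It takes values in $\mathcal D^\circ$ and has Lipschitz constant less than $L$.
- For each $i$ there is a dense set of $t\in(0,T)$ such that $d_i$ is not differentiable at $t$, while $d_j$ is differentiable at $t+k\tau$ whenever $k\in\mathbb Z$, $t+k\tau\in(0,T)$ and $(j,k)\ne(i,0)$.

Adding a smooth function of small $C^1$ norm preserves roughness.

**Theorem 2.** *Let $f$ be non-exceptional, $\mathcal B\neq0$ and $T>(2n^2+n+2)\tau$. Let $d$ be rough, $x_0\in\mathcal O$, and $v,w\in\mathbb R^n\setminus\{0\}$. The derivative at $\theta=0$ of*
$$\theta\longmapsto\big(D\phi_{d+\theta}(x_0),\ w^{\top}D^2\phi_{d+\theta}(x_0)[v,v]\big)\tag{4}$$
*maps $C_c^\infty((0,T),\mathbb R^m)$ onto $\mathbb M\times\mathbb R$.*

Theorem 2 is proved in the Appendix. We first deduce Theorem 1 from it and then turn to the computation of reach sets.

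### A. Topological Analysis

We say that a continuous map $F$ from an open subset of $\mathbb R^n$ to $\mathbb R^n$ has property (B) if $\partial F(\mathcal I_0)\subseteq F(\partial\mathcal I_0)$ for every compact $\mathcal I_0$ in its domain. In that case, a connected set that misses $F(\partial\mathcal I_0)$ is either contained in $F(\mathcal I_0)$ or disjoint from it.

**Lemma 1.** *The boundary principle holds if and only if every $\phi_d$ has (B) on $\mathcal O$. Property (B) is preserved under locally uniform limits.*

*Proof.* Taking $\mathcal E=\{d\}$ gives one implication. Conversely, suppose that every $\phi_d$ has (B). Let $y$ lie outside the compact set $\Omega_1(\partial\mathcal I_0,\mathcal E)$, and choose an open ball $U$ around $y$ that misses this set. Each $\phi_d(\mathcal I_0)$, $d\in\mathcal E$, contains $U$ or is disjoint from it. The same is then true of their union and of their intersection. Hence $y\notin\partial\Omega_j(\mathcal I_0,\mathcal E)$.

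Now let $F_k\to F$ locally uniformly, where each $F_k$ has (B), and let $y\in F(\mathcal I_0)\setminus F(\partial\mathcal I_0)$. Choose an open ball $U$ around $y$ whose closure misses $F(\partial\mathcal I_0)$. For large $k$, the ball misses $F_k(\partial\mathcal I_0)$ and meets $F_k(\mathcal I_0)$, so $U\subseteq F_k(\mathcal I_0)$. In the limit, $U\subseteq F(\mathcal I_0)$. ∎

A point $x_0$ is a *fold* of a smooth map $F$ if $DF(x_0)$ has rank $n-1$ and $w^{\top}D^2F(x_0)[v,v]\ne0$, where $v$ and $w$ span the kernels of $DF(x_0)$ and $DF(x_0)^{\top}$.

**Lemma 2.** *Suppose that $\phi_{d^*}$ has a fold at $x_0\in\mathcal O$. There are a closed ball $\mathcal I_0$, a point $x_+\in\mathcal I_0^\circ$, a closed cube $U$ and a neighborhood of $d^*$ such that, for every nonempty closed $\mathcal E$ in this neighborhood, both inclusions (3) fail and*
$$U\cap\Omega_1(\partial\mathcal I_0,\mathcal E)=\emptyset,\qquad \Omega_1(\{x_+\},\mathcal E)\subset U^\circ,\qquad U\not\subseteq\Omega_1(\mathcal I_0,\mathcal E).$$

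*Proof.* Put $F=\phi_{d^*}$. By the fold normal form [12], $F(\xi)=(\xi_1,\dots,\xi_{n-1},\xi_n^2)$ in local coordinates centered at $x_0$ and $F(x_0)$. For a small ball $\mathcal I_0$ around $x_0$, we therefore have $F(x_0)\in\partial F(\mathcal I_0)\setminus F(\partial\mathcal I_0)$.

Take a cube $U$ centered at $F(x_0)$ that misses $F(\partial\mathcal I_0)$. Its interior contains a point $y_-\notin F(\mathcal I_0)$ and the image $y_+$ of a regular point $x_+\in\mathcal I_0^\circ$. For $d$ near $d^*$, we still have $U\cap\phi_d(\partial\mathcal I_0)=\emptyset$, $\phi_d(x_+)\in U^\circ$ and $y_-\notin\phi_d(\mathcal I_0)$. Also $y_+\in\phi_d(\mathcal I_0)$, because the local degree of $F$ at $x_+$ is $\pm1$.

Thus both reach sets contain $y_+$ and omit $y_-$. The connected set $U$ meets both of their boundaries. ∎

**Lemma 3.** *Rough perturbations are dense in $\widehat{\mathcal D}$.*

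*Proof.* Contract a given $d$ slightly towards a point of $\mathcal D^\circ$, extend it by constants, and mollify. The result is smooth, has values in $\mathcal D^\circ$, and has Lipschitz constant less than $L$. For each $i$ choose a dense sequence $(t_{i\nu})_\nu$ in $(0,T)$, with all the $t_{i\nu}$ distinct modulo $\tau$. Add to the $i$-th component a small multiple of $\sum_\nu2^{-\nu}|t-t_{i\nu}|$. This sum fails to be differentiable exactly at the points $t_{i\nu}$. ∎

*Proof of Theorem 1.* A local diffeomorphism is open and so has (B). The "if" part follows from Lemma 1.

For the converse, we may assume $\mathcal B\ne0$, since otherwise (1) is an ODE. By Lemmas 2 and 3, it suffices to produce a fold from a critical point $x_0$ of $\phi_d$ with $d$ rough.

Apply the inverse function theorem to (4) on a suitable finite-dimensional space of functions $\theta$. By Theorem 2, every value near the value at $\theta=0$ is attained by a nearby rough perturbation. Matrices of rank $n-1$ accumulate at every singular matrix, so we may first arrange that $D\phi_d(x_0)$ has rank $n-1$. Let $v$ and $w$ span its kernel and the kernel of its transpose. A second application keeps the first component of (4) fixed and makes the second nonzero. Then $x_0$ is a fold. ∎

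In two of the excluded classes, the delay is irrelevant.

**Theorem 3.** *Suppose that all $f_i$ and $g_i$ are affine, or that all are holomorphic for the same $J$. For every $\tau$, $T$ and $d$, the map $\phi_d$ has (B) on its domain. In particular, the boundary principle holds.*

*Proof.* In the affine case $\phi_d$ is affine. If it is invertible, it is open. Otherwise it is constant on a line through each point of $\mathcal I_0$. That line meets $\partial\mathcal I_0$, so $\phi_d(\mathcal I_0)=\phi_d(\partial\mathcal I_0)$.

In the holomorphic case, the variational equation shows that $D\phi_d$ commutes with $J$, so $\phi_d$ is holomorphic. We use two classical facts [13, Chs. 14–15]. A compact analytic subset of an open set in $\mathbb C^k$ is finite. A holomorphic map between open sets in $\mathbb C^k$ sends every neighborhood of an isolated point of a fiber to a neighborhood of its image.

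If $y\in\phi_d(\mathcal I_0)\setminus\phi_d(\partial\mathcal I_0)$, then $\phi_d^{-1}(y)\cap\mathcal I_0$ is a nonempty compact analytic subset of $\mathcal I_0^\circ$. It is therefore finite, and $y$ is interior to $\phi_d(\mathcal I_0)$. ∎

### B. Consequences for Reach Set Computation

The procedure of [1] over-approximates $\Omega_1$ by a convex polytope containing $\Omega_1(\partial\mathcal I_0,\mathcal E)$. It accepts a compact convex polytope $U$ as an under-approximation of $\Omega_2$ when $U^\circ$ misses $\Omega_1(\partial\mathcal I_0,\mathcal E)$ and contains $\Omega_1(\{x_+\},\mathcal E)$ for some $x_+\in\mathcal I_0^\circ$.

**Corollary 1.** *If the boundary principle holds, both steps are sound. Under the hypotheses of Theorem 1, the under-approximation test is sound for all $\mathcal I_0$ and $\mathcal E$ only if $\phi_d$ is a local diffeomorphism on $\mathcal O$ for every rough $d$.*

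*Proof.* A compact set lies in the convex hull of its boundary, so (B) gives $\phi_d(\mathcal I_0)\subseteq\operatorname{conv}\phi_d(\partial\mathcal I_0)$. If $U$ passes the test, (B) gives $U^\circ\subseteq\phi_d(\mathcal I_0)$ for all $d\in\mathcal E$, and hence $U\subseteq\Omega_2(\mathcal I_0,\mathcal E)$. Conversely, a critical point for a rough $d$ yields a fold, as in the proof of Theorem 1. The cube of Lemma 2 is then wrongly accepted. ∎

A fold need not invalidate the convex over-approximation. That step also fails, for large delays, when all coefficients can change sign. The next two statements do not refer to $\mathcal O$.

**Theorem 4.** *Let $f$ be non-exceptional, $\mathcal B\ne0$, $f_0=g_0=0$ and $0\in\mathcal D^\circ$. Every $x_0\in\mathbb R^n$ is the center of a closed ball $\mathcal I_0$ with the following property. For all large $\tau$ and $T=(n^2+4)\tau$, there is $d\in\widehat{\mathcal D}$ such that $\phi_d$ is defined on $\mathcal I_0$ and*
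$$\phi_d(x_0)\notin\operatorname{conv}\phi_d(\partial\mathcal I_0).$$

The proof is in the Appendix. Together with Theorem 3, it gives a characterization.

**Corollary 2.** *Let $f$ be irreducible, $\mathcal B\neq0$, $f_0=0$, $g(x,d)=f(x,x,d)$ and $0\in\mathcal D^\circ$. The inclusion $\phi_d(\mathcal I_0)\subseteq\operatorname{conv}\phi_d(\partial\mathcal I_0)$ holds for all $\tau$, $T$, $d$ and all compact $\mathcal I_0$ in the domain of $\phi_d$ if and only if $f$ is affine or holomorphic.*

## IV. Examples and Discussions

All three examples have the form (2) with $n=2$.

**Example 1.** Let $g_0=0$, $\mathcal O=\mathbb R^2$ and
$$f_0(x,y)=(y_1^2-y_2^2,\ 2\kappa y_1y_2),\qquad\kappa>0.$$
For $\kappa=1$ this is the complex equation $\dot z=z(t-\tau)^2+u+\lambda z$. By induction on $k$, for $T\in(k\tau,(k+1)\tau]$ the map $\phi_d$ is a complex polynomial of degree $2^k$ with positive leading coefficient. Thus every solution map has critical points once $T>\tau$. Nevertheless, the boundary principle holds by Theorem 3.

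Now fix $T>12\tau$, a perturbation $d^*$, and a circle enclosing all critical points of $\phi_{d^*}$ for $\kappa=1$. Along this circle, the first column of $D\phi_{d^*}$ has nonzero winding number. This persists for $(\kappa,d)$ near $(1,d^*)$, so critical points persist too. For $\kappa\ne1$, the space $\mathcal B$ contains
$$\begin{pmatrix}1&0\\0&\kappa\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&-1\\ \kappa&0\end{pmatrix},$$
which generate $\mathbb M$. Hence $f$ is non-exceptional. By Theorem 1, the boundary principle fails for every $\kappa\neq1$ sufficiently close to $1$.

**Example 2.** Let $g_0=0$, $\mathcal O=\mathbb R^2$ and $f_0(x,y)=(0,y_1y_2)$. This system is reducible, but neither affine nor holomorphic. For $T\in(k\tau,(k+1)\tau]$,
$$\phi_d(x)=\big(\alpha x_1+\beta,\ a(x_1)x_2+b(x_1)\big),$$
where $\alpha>0$ and $a$ is a polynomial of degree $k$. For odd $k$, every $\phi_d$ has critical points. However, $\phi_d$ is constant on the vertical line through each of them, so (B) holds. Irreducibility therefore cannot be dropped from Theorem 1.

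**Example 3.** The nominal field of [1, Example 2] is
$$f_0(x,y)=(x_2,\ -0.2y_1+2x_2-0.2x_1^2x_2).$$
It is not affine. The space $\mathcal B$ is spanned by $e_2e_1^{\top}$, which has odd rank and so commutes with no $J$. The only invariant line of $\mathcal B$ is $\mathbb Re_2$, and $\partial_xf_0$ does not preserve it. With the perturbation (2) and $T>12\tau$, Theorem 1 applies. So any condition that guarantees the boundary principle for this oscillator also forces local invertibility for all rough perturbations.

The results have three limitations. First, necessity concerns all families $\mathcal E$. The counterexamples use thin tubes of perturbations, and we make no such claim for the single family $\mathcal E=\widehat{\mathcal D}$. Second, we have not optimized the lower bound on $T$. Third, Theorem 2 is false without the damping term: for $\dot x=e^{x-x(t-\tau)}+u$ with $g=u$, every solution map is a translation. We do not know whether Theorem 1 needs that term.

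## V. Conclusion

For non-exceptional systems satisfying Assumption 1, and horizons longer than $2n^2+n+2$ delays, the boundary principle is equivalent to local invertibility for a dense set of perturbations. The reason is that a small change of a rough perturbation turns any critical point into a fold. Holomorphic systems cannot fold, and with a holomorphic initial segment they admit the method for every delay.

## Appendix

Throughout, $f$ is non-exceptional and $\mathcal B\ne0$. A product of linear spaces means the span of the products of their elements.

### A. Matrix Algebras

Put $A_0=\partial_xf_0(0,0)$. Let $\mathcal A'$ be the span of all values of $\partial_xf_0-A_0$ and of $\partial_xf_i$, $i\ge1$, so that $\mathcal A=\mathbb RA_0+\mathcal A'$. Let $\mathfrak a_0$ be the unital algebra generated by the spaces $\operatorname{ad}_{A_0}^j\mathcal A'$, $j\ge0$. Put
$$\mathfrak b=\sum_{j\ge0}\operatorname{ad}^j_{A_0}\mathcal B,\qquad \mathfrak a_i=\mathfrak a_0(\mathfrak b\mathfrak a_0)^i.$$
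The index $i$ counts passages through the delay. We have $\mathfrak a_i\mathfrak a_j=\mathfrak a_{i+j}$. Each $\mathfrak a_i$ is stable under $\operatorname{ad}_{A_0}$, and hence under conjugation by $e^{tA_0}$.

Write $\partial_{(0)}=\partial_x$ and $\partial_{(1)}=\partial_y$. Since $f$ is not affine, we can fix $p,q\in\{0,1\}$ and a nonzero bilinear map $C$ that is a value of some $\partial_{(p)}\partial_{(q)}f_i$. Its first argument corresponds to $p$. The matrix $C[\cdot,b]$ is a directional derivative of $\partial_{(p)}f_i$, and similarly for the other argument. Therefore
$$C[\cdot,b]\in\mathfrak a_p,\qquad C[a,\cdot]\in\mathfrak a_q\qquad(a,b\in\mathbb R^n).\tag{5}$$

**Lemma 4.** *For every $\sigma\in\mathbb R$ and every $\eta\in\mathbb R^n\setminus\{0\}$,*
$$\sum_{i=0}^{n^2-1}\mathfrak a_ie^{-i\sigma A_0}=\mathbb M,\qquad\sum_{i=0}^{n-1}\mathfrak a_i\eta=\mathbb R^n.$$

*Proof.* By Schur's lemma, the commutant of $\mathcal A\cup\mathcal B$ is a real division algebra. A nonscalar element would generate a copy of $\mathbb C$ and provide a matrix $J$. So the commutant is $\mathbb RI$, and by the density theorem $\mathcal A\cup\mathcal B$ generates $\mathbb M$.

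The space $\mathfrak c=\sum_{i\ge0}\mathfrak a_ie^{-i\sigma A_0}$ is a unital algebra normalized by $e^{tA_0}$. Together with $A_0$ it generates $\mathbb M$. Let $W\subseteq\mathbb C^n$ be a minimal nonzero $\mathfrak c$-invariant subspace, and suppose that $W\neq\mathbb C^n$.

The spaces $W_t=e^{tA_0}W$ are minimal invariant subspaces as well. Their sum is invariant under $\mathfrak c$ and $A_0$, so it is $\mathbb C^n$. Since $W$ is not $A_0$-invariant, the closed group $\Gamma=\{t:W_t=W\}$ is discrete. By minimality, $W_t\cap W_{t'}=0$ when $t-t'\notin\Gamma$.

By (5), the matrices $C[\cdot,b]e^{-p\sigma A_0}$ and $C[a,\cdot]e^{-q\sigma A_0}$ lie in $\mathfrak c$. After complexifying $C$, this gives
$$C[W_t,W_{t'}]\subseteq W_{t+p\sigma}\cap W_{t'+q\sigma}.$$
The right side is zero for a dense set of $(t,t')$. By continuity, the left side is always zero. Hence $C=0$, a contradiction. So $W=\mathbb C^n$, and Burnside's theorem gives $\mathfrak c=\mathbb M$.

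The partial sums defining $\mathfrak c$ start with dimension at least one, and they are stationary once two consecutive ones agree. This proves the first identity. The same reasoning applied to $\sum_{i\le N}\mathfrak a_i\eta$, with $\sigma=0$, proves the second. ∎

### B. Sensitivity Equations

Fix $d\in\widehat{\mathcal D}$. Along the solution starting at $x$, let $A(t;x)$ and $B(t;x)$ be the Jacobians of the right side of (1) with respect to the current and the delayed state. For $t>\tau$ we have $A\in A_0+\mathcal A'$ and $B\in\mathcal B$. Define the adjoint matrix $G(t;x)$ on $[0,T]$ by
$$-\dot G(t)=G(t)A(t)+G(t+\tau)B(t+\tau),\qquad G(T)=I,$$
where the last term of the equation is omitted if $t+\tau>T$. Integration by parts in the variational equation gives
$$\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}\phi_{d+\varepsilon\theta}(x)=\int_0^TG(t;x)\sum_{i=1}^m\theta_i(t)f_i\big(\phi(t;x,d),\phi(t-\tau;x,d)\big)\,dt,\tag{6}$$
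with $g_i$ in place of $f_i$ on $[0,\tau]$.

**Lemma 5.** *If $t>\tau$, $N\ge n^2-1$ and $T-(N+1)\tau\le t\le T-N\tau$, then $\sum_{i=0}^NG(t+i\tau)\mathfrak a_i=\mathbb M$.*

*Proof.* For any $N\ge0$ and $t>\tau$ in the stated interval, define a linear map on $\bigoplus_{i=0}^N\mathfrak a_i$ by
$$\Psi_t(M_0,\dots,M_N)=\sum_{i=0}^NG(t+i\tau)M_i\,e^{-(T-t)A_0}.$$
Then $\dot\Psi_t=-\Psi_tH_t$, where, with $M_{-1}=0$,
$$(H_tM)_i=A(t+i\tau)M_i-M_iA_0+B(t+i\tau)M_{i-1}\in\mathfrak a_i.$$
So the range of $\Psi_t$ is constant on the interval. At $t=T-N\tau$, the last summand contributes $\mathfrak a_Ne^{-N\tau A_0}$ and the others form the map for $N-1$. By induction, the range is $\sum_{i\le N}\mathfrak a_ie^{-i\tau A_0}$. Now apply Lemma 4. ∎

We next use the method of steps. Let $K=\lceil T/\tau\rceil-1$, and consider vector fields in the variable $z=(z_0,\dots,z_K)\in(\mathbb R^n)^{K+1}$. We write $P\partial_k$ for the field whose $k$-th block is $P$ and whose other blocks vanish. The bracket is $[Z,Y]=DY\,Z-DZ\,Y$. Put
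$$f_i^{[0]}=g_i(z_0)\partial_0,\qquad f_i^{[k]}=f_i(z_k,z_{k-1})\partial_k\quad(k\ge1),\qquad\mathbf F=\sum_{k=0}^Kf_0^{[k]}.$$
Let $\mathfrak L$ be the Lie algebra generated by $\mathbf F$ and all $f_i^{[k]}$ with $i\ge1$.

For $0<s<T-K\tau$, the vector $z(s;x)=(\phi(k\tau+s;x,d))_{k=0}^K$ follows the field $\mathbf F+\sum_{i\ge1,k}d_i(k\tau+s)f_i^{[k]}$. The block row $\mathbf G(s;x)=(G(k\tau+s;x))_{k=0}^K$ solves the adjoint equation of this ODE.

Given $\Theta\in\mathbb M$ and $\mu\in\mathbb R$, define
$$\ell(\psi)=\operatorname{tr}\big(\Theta D\psi(x_0)\big)+\mu\,w^{\top}D^2\psi(x_0)[v,v],\qquad \langle Y\rangle(s)=\ell\big(x\mapsto\mathbf G(s;x)Y(z(s;x))\big).$$
For every smooth field $Y$, the function $\langle Y\rangle$ is $C^1$, and
$$\frac d{ds}\langle Y\rangle=\langle[\mathbf F,Y]\rangle+\sum_{i\ge1,k}d_i(k\tau+s)\,\langle[f_i^{[k]},Y]\rangle.\tag{7}$$
Let $\mathcal N$ be the space of smooth fields with $\langle Y\rangle\equiv0$.

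**Lemma 6.** *If $d$ is rough and $\ell$ annihilates all variations (6), then $f_i^{[k]}\in\mathcal N$ for $i\ge1$, and $[\mathfrak L,\mathcal N]\subseteq\mathcal N$.*

*Proof.* The first claim holds because $\theta$ is arbitrary in (6).

Let $Y\in\mathcal N$, so that (7) vanishes identically, and fix $(i,k)$. For a dense set of $s$, the function $d_i(k\tau+\cdot)$ is the only one in (7) that is not differentiable at $s$. Its coefficient must vanish there, since otherwise we could solve (7) for it and conclude that it is differentiable. By continuity, $[f_i^{[k]},Y]\in\mathcal N$. Then (7) gives $[\mathbf F,Y]\in\mathcal N$. The Jacobi identity extends this to all of $\mathfrak L$. ∎

### C. Generating Linear and Quadratic Terms

Fix a point $\bar z$ and put $\zeta=z-\bar z$. Let $\mathfrak J$ be the space of second-order Taylor polynomials at $\bar z$ of the fields in $\mathfrak L$ that vanish at $\bar z$. It is a Lie algebra under the bracket truncated at degree two.

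By Assumption 1, $\mathfrak L$ contains all constant fields, so it is closed under partial differentiation. It also contains every $\zeta_j\partial_j$. The operators $\operatorname{ad}(\zeta_j\partial_j)$ commute. A monomial field $P\partial_k$ is an eigenvector of $\operatorname{ad}(\zeta_j\partial_j)$, with eigenvalue $\deg_{\zeta_j}P-\delta_{jk}$. Hence $\mathfrak J$ contains the joint eigencomponents of each of its elements.

For $1\le k\le K$, a *test field of level $k$* is a partial derivative of order $\ge0$, in the variables $(z_k,z_{k-1})$, of $\mathbf F$ or of some $f_i^{[k]}$ with $i\ge1$. Its $j$-th block depends only on $(z_j,z_{j-1})$. Unless it is $\mathbf F$ itself, only the blocks $k-1$, $k$ and $k+1$ can be nonzero. After the constant term is removed, its Taylor polynomial is
$$\Delta+\sum_{j\ge1}B_j\zeta_{j-1}\partial_j+Q,\qquad\Delta=\sum_j\Delta_j\zeta_j\partial_j,\quad Q=\sum_jQ_j\partial_j,$$
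with $Q_j$ quadratic in $(\zeta_j,\zeta_{j-1})$. Taking eigencomponents shows that $\Delta$, $Q$ and each $B_j\zeta_{j-1}\partial_j$ belong to $\mathfrak J$.

The derivatives of an analytic function at one point span the same space as its values. Those of positive order span the same space as the differences of its values. Therefore, as the test field ranges over level $k$:

- the matrices $B_k$ span $\mathcal B$;
- the matrices $\Delta_k$ span $\mathcal A$, and they span $\mathcal A'$ if $\mathbf F$ itself is omitted;
- the bilinear maps $D_{k-p}D_{k-q}Q_k$ span a space containing $C$, where $D_j$ is the derivative in $\zeta_j$.

For $3\le k\le K$, let $\mathcal P_k$ be the space of polynomial maps $P$, depending on $\zeta_1$ alone, with $P\partial_k\in\mathfrak J$.

**Lemma 7.** *Whenever all indices of $\mathcal P$ lie in $\{3,\dots,K\}$, the following hold.*

1. *$\mathfrak a_i\mathcal P_k\subseteq\mathcal P_{k+i}$.*
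2. *For each $\eta\ne0$, some linear $P\in\mathcal P_3$ has $P(\eta)\ne0$.*
3. *If $P\in\mathcal P_{k-p}$ and $P'\in\mathcal P_{k-q}$ are linear, then $C[P,P']\in\mathcal P_k$.*

*Proof.* 1) For $P\in\mathcal P_k$,
$$[P\partial_k,B\zeta_k\partial_{k+1}]=BP\,\partial_{k+1},\qquad[P\partial_k,\Delta]=(\Delta_kP-DP\,\Delta_1\zeta_1)\partial_k.$$
The first identity gives $\mathcal B\mathcal P_k\subseteq\mathcal P_{k+1}$. Test fields of level $k\ge3$ other than $\mathbf F$ have $\Delta_1=0$, so the second gives $\mathcal A'\mathcal P_k\subseteq\mathcal P_k$.

For $\mathbf F$ itself, $\Delta_k^{\mathbf F}\in A_0+\mathcal A'$. Thus the operator $\Lambda P=A_0P-DP\,\Delta_1^{\mathbf F}\zeta_1$ preserves every $\mathcal P_k$. Since
$$\Lambda(MP)-M\Lambda P=(\operatorname{ad}_{A_0}M)P,$$
the matrices $M$ with $M\mathcal P_k\subseteq\mathcal P_{k+i}$ form an $\operatorname{ad}_{A_0}$-stable space. The claim follows by taking products.

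2) For $j=1,2$, let $\mathcal M_j=\{M:M\zeta_j\partial_{j+1}\in\mathfrak J\}$. This space contains $\mathcal B$. It is stable under $M\mapsto\Delta_{j+1}M-M\Delta_j$ for every test field. Its common kernel is therefore invariant under each $\Delta_j$, and so under $\mathcal A$. The kernel is also annihilated by $\mathcal B\ne0$. By irreducibility it is zero.

Choose $M\in\mathcal M_1$ and $M'\in\mathcal M_2$ with $M'M\eta\ne0$. Then $[M\zeta_1\partial_2,M'\zeta_2\partial_3]=M'M\zeta_1\partial_3$ is the required field.

3) For a test field of level $k$, the block $Q_1$ depends only on $\zeta_0$ and $\zeta_1$. Hence
$$\big[P'\partial_{k-q},[P\partial_{k-p},Q]\big]=\sum_jD_{k-p}D_{k-q}Q_j[P,P']\,\partial_j.$$
The summands are distinct eigencomponents, so the one with $j=k$ lies in $\mathfrak J$. A linear combination over the test fields gives $C[P,P']\partial_k$. ∎

The two arguments in part 3 must arrive after prescribed numbers of delays, whereas Lemma 4 only concerns sums over different numbers of delays. The following counting argument closes this gap. Put $k_*=n^2+n+3$ and assume $K\ge k_*$.

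**Lemma 8.** *For each $\eta\neq0$, there are $k\le k_*$ and a homogeneous quadratic $P\in\mathcal P_k$ with $P(\eta)\ne0$.*

*Proof.* Let $V_k=\{P(\eta):P\in\mathcal P_k\text{ linear}\}$. By Lemma 7, $V_3\ne0$ and $\mathfrak a_iV_k\subseteq V_{k+i}$. If the claim is false, then
$$C[V_{k-p},V_{k-q}]=0\quad\text{whenever }k\le k_*\text{ and }k-p,\,k-q\ge3.\tag{8}$$

For $r=0,\dots,n+1$, we construct a vector $y_r\ne0$ and a set $Z_r\subseteq\{3,\dots,3+rn\}$ of size $2^r$ such that $y_r\in V_k$ for all $k\in Z_r$. Start with $Z_0=\{3\}$ and any nonzero $y_0\in V_3$.

Given $y_r$, Lemma 4 provides $i,i'\le n-1$, $M\in\mathfrak a_i$ and $M'\in\mathfrak a_{i'}$ with
$$y_{r+1}:=C[My_r,M'y_r]\neq0.$$
By (5), $y_{r+1}\in V_k$ for every $k$ in $Z_r+i+p$ and every $k$ in $Z_r+i'+q$. If some $k$ belonged to both sets, we would have $My_r\in V_{k-p}$ and $M'y_r\in V_{k-q}$, contrary to (8). So the two sets are disjoint, and we take their union as $Z_{r+1}$.

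For $r=n+1$ this gives $2^{n+1}\le n^2+n+1$, which is false for every $n\ge1$. ∎

### D. Proofs of Theorems 2 and 4

*Proof of Theorem 2.* The bound on $T$ gives $K\ge k_*+n^2-1$. Suppose that $\ell$ annihilates all variations (6). We must show that $\mu=0$ and $\Theta=0$.

Since $\phi(\tau;\cdot,d)$ is the flow map of an ODE, we can fix a small $s>0$ for which $S=D_x\phi(\tau+s;x_0,d)$ is invertible. Take $\bar z=z(s;x_0)$ and write $G_k=G(k\tau+s;x_0)$.

Let $P\in\mathcal P_k$, and let $Y\in\mathfrak L$ have Taylor polynomial $P\partial_k$. The field $[Y,\zeta_k\partial_k]$ has the same Taylor polynomial. By Lemma 6, $\zeta_k\partial_k\in\mathcal N$, and so this bracket lies in $\mathcal N$. Since $\ell$ involves derivatives of order at most two,
$$\ell\Big(x\mapsto G(k\tau+s;x)\,P\big(\phi(\tau+s;x,d)-\bar z_1\big)\Big)=0.\tag{9}$$

For homogeneous quadratic $P$, equation (9) reads $\mu\,w^{\top}G_kP(Sv)=0$. Choose $P$ and $k$ by Lemma 8 with $\eta=Sv$. Apply this identity to all elements of $\mathfrak a_iP\subseteq\mathcal P_{k+i}$, for $0\le i\le K-k$. Lemma 5 then gives $\mu\,w^{\top}MP(Sv)=0$ for every $M\in\mathbb M$. Hence $\mu=0$.

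For linear $P$, viewed as a matrix, (9) now reads $\operatorname{tr}(\Theta G_kPS)=0$. Start from any linear $P\in\mathcal P_3$ and argue in the same way. We obtain $\operatorname{tr}(\Theta MPS)=0$ for every $M\in\mathbb M$, so $PS\Theta=0$. Part 2 of Lemma 7 gives $S\Theta=0$, and therefore $\Theta=0$. ∎

*Proof of Theorem 4.* First take $\tau=1$, $K=n^2+3$ and $\bar z=(x_0,\dots,x_0)$, and ignore the bounds on $d$. Here $\mathbf F=0$ and $A_0=0$, so each test field has at most one nonzero block. Thus $\mathfrak J$ contains $\mathcal A\zeta_k\partial_k$ and $\mathcal B\zeta_{k-1}\partial_k$ for $k\ge1$. Taking brackets, it contains $\mathfrak a_{k-j}\zeta_j\partial_k$ for $1\le j<k\le K$.

The nonzero space $\mathfrak a_1\mathbb R^n$ is invariant under $\mathcal A\cup\mathcal B$, so it equals $\mathbb R^n$. Hence $\mathfrak a_1\mathbb M=\mathbb M$, and Lemma 4 gives
$$\sum_{i=2}^{n^2+1}\mathfrak a_i=\mathfrak a_2\mathbb M=\mathbb M.$$
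Consequently, for each $M\in\mathbb M$ and $k\in\{K-1,K\}$, there is a linear map $P(\zeta_1,\dots,\zeta_{K-2})$ with $P\partial_k\in\mathfrak J$ and $P(\xi,\dots,\xi)=M\xi$.

Choose $a,a'$ with $b=C[a,a']\ne0$. Form the double brackets of Lemma 7, part 3, at level $K$, using the maps just found for $M=ae_j^{\top}$ and $M=a'e_j^{\top}$. Sum over $j$ and add the field for $M=-I$, $k=K$. This yields $R\,\partial_K\in\mathfrak J$, where $R$ depends only on $\zeta_1,\dots,\zeta_{K-2}$ and
$$R(\xi,\dots,\xi)=-\xi+\|\xi\|^2b.$$
The time-one flow of a field in $\mathfrak L$ with this Taylor polynomial fixes $\bar z$. To second order, it adds $R(\zeta)$ to the last block and leaves the other blocks unchanged.

By the orbit theorem [14], each orbit of a family of smooth vector fields is invariant under the flows of the Lie algebra that the family generates. Apply this to the fields induced by the $f_i^{[k]}$ on the manifold of 2-jets of maps with source $\bar z$. We obtain a finite composition $\Phi$ of flows of the fields $\pm f_i^{[k]}$ with the 2-jet just described.

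After rescaling time, $\Phi$ is the time-one map of the stepped ODE for a piecewise constant $d$ on $[0,K+1]$. The solution of (1) starting at $x$ satisfies $x(k+1)=\Phi_k(x(0),\dots,x(k))$. It follows that $x(k)=x+O(\|x-x_0\|^3)$ for $k\le K$, and that
$$\phi(K+1;x,d)=x_0+\|x-x_0\|^2b+O(\|x-x_0\|^3).$$
So for a small ball $\mathcal I_0$ around $x_0$,
$$b^{\top}\phi(K+1;x_0,d)<\min_{x\in\partial\mathcal I_0}b^{\top}\phi(K+1;x,d).$$

This strict inequality, and the existence of the solutions, persist when $d$ is replaced by a sufficiently close smooth approximation $\tilde d$ in $L^1$ with the same bound. For the delay $\tau$, the perturbation $t\mapsto\tau^{-1}\tilde d(t/\tau)$ gives the same solution map at time $(K+1)\tau$. It belongs to $\widehat{\mathcal D}$ for all large $\tau$. ∎
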